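# Heat Kernel Domination by Graph Laplacians on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion-based regression assumes that the target lies in the reproducing kernel Hilbert space of the heat kernel, but computes with a kernel estimated from a Gaussian graph Laplacian. We ask when this source condition passes to the estimated kernel with a bounded norm. For the population graph Laplacian, it does so exactly when every chord of the manifold makes equal angles with it at both ends and is orthogonal to the sum of the mean curvature vectors there. We call such manifolds balanced. They are also exactly the manifolds on which the graph Laplacian has no eigenvector bias at any bandwidth. On every other manifold the best norm bound is at least $\exp(\epsilon^{-\gamma})$ as the bandwidth $\epsilon$ tends to zero. Spheres are the only balanced hypersurfaces, but in higher codimension a balanced manifold need not be locally homogeneous. For $N$ samples from a balanced manifold and diffusion time $t$, we prove a sharp transition at $\epsilon\log N=t$.

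## 1. Introduction

Data with many coordinates are often modeled as samples from a manifold $\mathcal M\subset\mathbb R^D$ of small dimension $d$. For regression on such data, the heat kernel $H_t$ is a natural choice. Its reproducing kernel Hilbert space is the diffusion space $\mathcal H_t$ [9]. Under the source condition $f^*\in\mathcal H_t$, spectral algorithms with $m$ labels attain the minimax squared error $(\log m)^{d/2}/m$ [21].

Since $H_t$ is rarely known, Xia, Jiang and Shi [20] replace it by a matrix $\tilde H_{t,K}$. It is built from $K$ eigenpairs of a Gaussian graph Laplacian with bandwidth $\epsilon$ on $N$ points. They bound its entries' errors by $O(K^{-1}+\epsilon^{1/4})$ and propagate this bound through the algorithm, which requires $N>K\gg m$.

Entrywise accuracy does not tell us whether $f^*$ satisfies a source condition for the kernel actually used. That requires an inequality in the Loewner order, the order in which kernel approximations are often assessed [1]. Truncation only makes $\tilde H_{t,K}$ smaller, so we take $K=N$ and ask:

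> For which manifolds and bandwidths does $\big(H_t(x_i,x_j)\big)_{i,j}\preceq C\,\tilde H_{t,N}$ hold with a bounded constant $C$?

The answer depends on two identities for the chords of $\mathcal M$. Let $P_x$ be the orthogonal projection onto $T_x\mathcal M$ and $\mathbf h$ the mean curvature vector. We call $\mathcal M$ **balanced** if, for all $x,y\in\mathcal M$,
$$|P_x(x-y)|=|P_y(x-y)|,\qquad \langle \mathbf h(x)+\mathbf h(y),\,x-y\rangle=0. \tag{1.1}$$
On a balanced manifold we show that the best constant has order
$$1+N^{-1}e^{(t+o(1))/\epsilon}.$$
On any other manifold it is at least $\exp(\epsilon^{-\gamma})$, however large the sample. The sphere used in the experiments of [20] is the only balanced hypersurface.

Previous analyses of graph Laplacians bound additive errors. They cover heat kernels and semigroups [7, 10, 14, 19] and low eigenpairs, with rates $N^{-2/(d+6)}$ [6] and $N^{-2/(d+4)}$ [12] up to logarithms. Such bounds do not decide our question, because the diffusion norm amplifies errors exponentially. We know of no earlier characterization of either domination or the absence of eigenvector bias. That symmetry removes this bias goes back to Selberg [16]. The equal-angle condition alone has been used to characterize spheres [2] and helices [5]. Our inhomogeneous example is a manifold from the theory of isoparametric hypersurfaces [11, 15].

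Section 2 fixes notation, Section 3 states the results, and Section 4 gives examples. The main proofs are in Section 5, with auxiliary arguments in the appendices.

## 2. Notations and Theoretical Backgrounds

Throughout, $\mathcal M\subset\mathbb R^D$ is a smooth, compact, connected, embedded submanifold without boundary, of dimension $d\ge1$. The norm $\|\cdot\|$ of a function is its $L^2$ norm for the volume measure, and $p=1/\operatorname{vol}\mathcal M$. We fix $t>0$ and take $0<\epsilon\le1$. Constants $c,C>0$ do not depend on $\epsilon$ or $N$.

### 2.1 Heat Kernel and Diffusion Space

Let $\Delta\ge0$ be the Laplace–Beltrami operator, so that $\mathbf h=-\Delta x$. Let $\{\psi_k\}$ be a real orthonormal eigenbasis with eigenvalues $0=\mu_1<\mu_2\le\cdots$. Then
$$H_t(x,y)=\sum_k e^{-t\mu_k}\psi_k(x)\psi_k(y),\qquad \|f\|_{\mathcal H_t}=\|e^{t\Delta/2}f\|.$$
We use Weyl's bound $\#\{k:\mu_k\le\lambda^2\}\le C\lambda^d$ for $\lambda\ge1$. By Sobolev embedding, each $C^l$ norm of $\psi_k$ grows at most polynomially in $\mu_k$.

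### 2.2 Graph Laplacian and Heat Kernel Estimation

Write $K_\epsilon$ both for the kernel $(4\pi\epsilon)^{-d/2}e^{-|x-y|^2/4\epsilon}$ and for its integral operator on $\mathcal M$. The population graph Laplacian is
$$L_\epsilon f(x)=\frac1\epsilon\int_{\mathcal M}K_\epsilon(x,y)\big(f(x)-f(y)\big)\,dy .$$
The following expansion is standard (compare [8]). Appendix A recalls the proof.

**Lemma 1.** There are real symmetric differential operators $B_0=\Delta,B_1,B_2,\dots$, with $\operatorname{ord}B_j\le2j+2$, such that for all $n,l\ge0$,
$$\Big\|L_\epsilon f-\sum_{j<n}\epsilon^jB_jf\Big\|_{C^l}\le C_{n,l}\,\epsilon^n\|f\|_{C^{l+2n+2}}. \tag{2.1}$$
Moreover,
$$0\preceq L_\epsilon\preceq\min(\Delta,1/\epsilon)+C. \tag{2.2}$$

Let $x_1,\dots,x_N$ be independent uniform points of $\mathcal M$. Put $\rho_Xf=(f(x_i))_i$ and $\langle u,v\rangle_N=u^Tv/(pN)$. Let $\mathbf W=(K_\epsilon(x_i,x_j))_{i,j}$, and let $\mathbf D$ be the diagonal matrix of its row sums. The graph Laplacian and untruncated estimator of [20] are
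$$L_{un}=\frac{\mathbf D-\mathbf W}{p\epsilon N},\qquad \tilde H_{t,N}=pN\,e^{-tL_{un}}.$$

### 2.3 Domination Constants

Define
$$\Lambda_\epsilon=\sup_{\|f\|_{\mathcal H_t}\le1}\|e^{tL_\epsilon/2}f\|^2,\qquad
\Lambda_{N,\epsilon}=\sup_{\|f\|_{\mathcal H_t}\le1}\|e^{tL_{un}/2}\rho_Xf\|_N^2 .$$
These measure the source norm after the kernel has been replaced. Viewing $\rho_X$ as a map from $\mathcal H_t$ to Euclidean $\mathbb R^N$, we have $\rho_X\rho_X^*=(H_t(x_i,x_j))$. Hence $\Lambda_{N,\epsilon}$ is the least $C$ with $(H_t(x_i,x_j))\preceq C\tilde H_{t,N}$. Likewise, $\Lambda_\epsilon$ is the least $C$ with $e^{-t\Delta}\preceq Ce^{-tL_\epsilon}$.

## 3. Main Results

### 3.1 Domination Results

We begin with the population operator.

**Theorem 1.** The following are equivalent.

1. $\mathcal M$ is balanced.
2. For every $\epsilon$, the operators $L_\epsilon$ and $\Delta$ have a common orthonormal eigenbasis.
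3. $\sup_\epsilon\Lambda_\epsilon<\infty$.

If they fail, there is $\gamma=\gamma(\mathcal M)\in(0,1)$ such that $\Lambda_\epsilon\ge\exp(\epsilon^{-\gamma})$ for all sufficiently small $\epsilon$.

For finite samples we use the following regime. It includes the choice $\epsilon\sim(\log N/N)^{1/(d/2+2)}$ of [20].

**Assumption 1.** $N\to\infty$, $\epsilon=\epsilon_N\to0$, and $N\epsilon^{d/2+2}\ge1$.

"With high probability" means with probability tending to one in this regime.

**Theorem 2.** Suppose that Assumption 1 holds.

(a) If $\mathcal M$ is balanced, then for every $\delta>0$, with high probability,
$$\frac{e^{(t-\delta)/\epsilon}}N\le\Lambda_{N,\epsilon}\le C+\frac{e^{(t+\delta)/\epsilon}}N .$$

(b) If $\mathcal M$ is not balanced, then $\Lambda_{N,\epsilon}\ge\exp(\epsilon^{-\gamma})$ with high probability.

Thus the source condition survives on a balanced manifold when $\liminf\epsilon\log N>t$, and is lost when $\limsup\epsilon\log N<t$. At the bandwidth of [20] it is lost on every manifold.

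**Remark 1.** Both kernels are taken at the same time $t$. We do not treat a shorter time for the graph kernel, or the critical window $\epsilon\log N\to t$. For unbalanced manifolds, we do not locate $\Lambda_\epsilon$ between $\exp(\epsilon^{-\gamma})$ and the bound $Ce^{t/\epsilon}$ given by (2.2).

### 3.2 Geometric and Statistical Consequences

**Theorem 3.** Every balanced manifold is real analytic and lies on a sphere about its centroid. In codimension one, the balanced manifolds are the round spheres. In codimension two, they are the round spheres and the products of two round spheres. There is a balanced manifold of dimension $11$ in $\mathbb R^{16}$ that is not locally homogeneous.

The absence of eigenvector bias allows a logarithmic bandwidth, and no unlabeled data are then needed.

**Corollary 1.** Let $\mathcal M$ be balanced, $N=m$, and $\epsilon=t/(8\log m)$. Let $y_i=f^*(x_i)+\eta_i$ with $\|f^*\|_{\mathcal H_t}\le1$. Suppose that, given the inputs, the $\eta_i$ are independent and centered with uniformly bounded variances. Let $\tilde f$ be the projection of $y$ onto the eigenvectors of $L_{un}$ with eigenvalue at most $1/(2\epsilon)$. Then
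$$\frac1m\sum_{i=1}^m\big(\tilde f(i)-f^*(x_i)\big)^2=O_P\Big(\frac{(\log m)^{d/2}}m\Big).$$

This estimator is Algorithm 1 of [20] with a cut-off filter that keeps all retained eigenpairs. It is also known as Laplacian eigenmaps regression [13]. Its in-sample error has the order that is minimax in $L^2$ for a known manifold [21]. Theorem 3 and Corollary 1 are proved in Appendices C and D.

## 4. Examples

Define the antisymmetric functions
$$\alpha(x,y)=|P_x(x-y)|^2-|P_y(x-y)|^2,\qquad \beta(x,y)=\langle\mathbf h(x)+\mathbf h(y),x-y\rangle .$$
Then (1.1) reads $\alpha=\beta=0$. Both functions are additive over Cartesian products, so products of balanced manifolds are balanced.

**Example 1 (Symmetric embeddings).** Suppose any two points of $\mathcal M$ can be exchanged by a Euclidean isometry preserving $\mathcal M$. Then $\alpha$ and $\beta$ are also symmetric, so they vanish. This covers spheres, Grassmannians realized as projection matrices, and $SO(n)\subset\mathbb R^{n\times n}$.

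**Example 2 (Homogeneous but not balanced).** The symmetric $3\times3$ matrices with eigenvalues $-1,0,1$ form an $SO(3)$-orbit of dimension three in $\mathbb R^5$. Its fundamental group has order eight. By Theorem 3 it is not balanced.

**Example 3 (Balanced but not homogeneous).** With $\mathbb H$ the quaternions, let
$$\mathcal M=\{(a,b)\in\mathbb H^2\times\mathbb H^2:\ |a|^2+|b|^2=1,\ b_1\bar a_1+b_2\bar a_2=0\}.$$
This is a focal manifold from [11, 15]. Let $E_0,\dots,E_3$ be the maps $(a,b)\mapsto(qb,\bar qa)$ for $q=1,\mathrm i,\mathrm j,\mathrm k$. They are symmetric and traceless, and
$$E_iE_j+E_jE_i=2\delta_{ij}I,\qquad E_0E_1E_2E_3(a,b)=(-a,b).$$
The manifold is cut out of the unit sphere by the equations $\langle E_ix,x\rangle=0$. It has the orthonormal normal frame $x,E_0x,\dots,E_3x$, so $d=11$. It is connected: rescaling $a$ and $b$ joins every point to one of the spheres $\{a=0\}$, $\{b=0\}$, and joins these two spheres.

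The normal part of $x-y$ at $x$ has squared length
$$(1-\langle x,y\rangle)^2+\sum_i\langle E_ix,y\rangle^2 .$$
This is symmetric in $x,y$, so $\alpha=0$. Since $E_jE_iE_j=\pm E_i$,
$$\langle\mathbf h,E_ix\rangle=-\operatorname{tr}(P_xE_i)=\langle E_ix,x\rangle+\sum_j\langle E_jE_iE_jx,x\rangle=0 .$$
Hence $\mathbf h=-11x$ and $\beta=0$.

The vectors $E_iE_jx$, $i<j$, are tangent. For tangent $v$ we have $|P_xE_iv|^2=|v|^2-\sum_{j\ne i}\langle v,E_iE_jx\rangle^2$. As in [17], the Gauss equation gives
$$\operatorname{Ric}(v,v)=6|v|^2+2\sum_{i<j}\langle v,E_iE_jx\rangle^2 .$$
Two distinct unit vectors $E_iE_jx$ are orthogonal if they share an index. Otherwise their inner product is $\pm(|a|^2-|b|^2)$. Therefore
$$|\operatorname{Ric}-6g|^2=24\big(1+(|a|^2-|b|^2)^2\big).$$
This is not constant, so $\mathcal M$ is not locally homogeneous.

## 5. Domination Analysis

Subsection 5.1 treats the error caused by the bandwidth, and Subsection 5.2 the error caused by sampling. Subsection 5.3 combines them.

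### 5.1 Bias Error Analysis

We have $\nabla_x|x-y|^2=2P_x(x-y)$ and $\Delta_x|x-y|^2=-2d-2\langle\mathbf h(x),x-y\rangle$. For smooth $F$, the chain rule gives
$$(\Delta_x-\Delta_y)F(|x-y|^2)=-2F'\beta-4F''\alpha . \tag{5.1}$$
In particular, $[\Delta,K_\epsilon]$ has the kernel
$$-\frac1{4\epsilon^2}K_\epsilon(x,y)\,\big(\alpha(x,y)-2\epsilon\beta(x,y)\big). \tag{5.2}$$

A function is *flat* at a point if it vanishes there with all its derivatives. Small bandwidths detect only Taylor series on the diagonal, so we need the following continuation result. It is proved in Appendix B.

**Lemma 2.** If $\alpha(x,\cdot)$ and $\beta(x,\cdot)$ are flat at $x$ for every $x$, then $\mathcal M$ is balanced and real analytic.

**Lemma 3.** If $[\Delta,B_j]=0$ for every $j$, then $\mathcal M$ is balanced.

*Proof.* Fix $x$ and a smooth $f$ with $f(x)=0$ and $\nabla f(x)=0$. The operator $K_\epsilon+\epsilon L_\epsilon$ is multiplication by a function. Its commutator with $\Delta$ has order at most one, so it maps $f$ to a function vanishing at $x$. By (2.1), $[\Delta,L_\epsilon]f=O(\epsilon^n)$ uniformly, for every $n$. Thus (5.2) gives
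$$\int K_\epsilon(x,y)\big(\alpha(x,y)-2\epsilon\beta(x,y)\big)f(y)\,dy=O(\epsilon^n)\quad\text{for every }n. \tag{5.3}$$

Let $\alpha_k,\beta_k$ be the homogeneous Taylor terms of degree $k$ in normal coordinates at $x$, set to zero for $k<0$. If these are not all zero, there is a least $k$ with $Q=\alpha_k-2\beta_{k-2}\neq0$. Take $f$ equal near $x$ to a monomial of degree $l\ge2$. After the substitution $y=\exp_x(\sqrt\epsilon u)$, the left side of (5.3) is
$$\epsilon^{(k+l)/2}\Big((4\pi)^{-d/2}\int_{\mathbb R^d}e^{-|u|^2/4}Q(u)f(u)\,du+o(1)\Big).$$
So $Q$ is orthogonal, for the Gaussian weight, to every monomial of degree at least two. It is then orthogonal to $|u|^2Q$, which forces $Q=0$. This contradiction shows that Lemma 2 applies. ∎

Next we show that any failure to commute couples widely separated eigenvalues.

**Lemma 4.** Let $B$ be a real symmetric differential operator with $[\Delta,B]\ne0$. There is $a\ge1$ with the following property. For all large $\lambda$ and every orthonormal eigenbasis, some $j,k$ satisfy
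$$\mu_j+\lambda^{1/a}\le\mu_k\le\lambda^2,\qquad|\langle B\psi_j,\psi_k\rangle|\ge\lambda^{-a}.$$

*Proof.* Put $A_0=B$ and $A_{q+1}=[\Delta,A_q]$. Then
$$\langle A_q\psi_j,\psi_k\rangle=(\mu_k-\mu_j)^q\langle B\psi_j,\psi_k\rangle, \tag{5.4}$$
so no $A_q$ is zero. Let $a_q$ be the principal symbol of $A_q$. The transpose of $A_q$ is $(-1)^qA_q$, so $\operatorname{ord}A_q\equiv q\pmod 2$.

We claim that these orders are unbounded. Let $X$ be the Hamiltonian vector field of $|\xi|^2$ on $T^*\mathcal M$. The symbol of $A_{q+l}$ in degree $\operatorname{ord}A_q+l$ is $(-iX)^la_q$. If the orders were bounded, this would vanish for large $l$. Along each geodesic, $a_q$ would then be a bounded polynomial in time, so $Xa_q=0$. Hence $\operatorname{ord}A_{q+1}\le\operatorname{ord}A_q$, and parity makes the inequality strict. This cannot hold for all $q$, which proves the claim.

Let $b=\operatorname{ord}B$, and choose $q$ with $\kappa=\operatorname{ord}A_q\ge b+d+2$. Choose real smooth $S,\chi$ with $\int\chi^2a_q(x,dS)\ne0$, and put $f=\chi e^{i\omega S}$. For large $\omega$,
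$$|\langle A_qf,f\rangle|\ge c\omega^\kappa,\qquad\|f\|_{H^l}\le C_l\omega^l .$$
Let $\Pi$ project onto the eigenvalues at most $\lambda^2$. Since $\|(I-\Pi)f\|_{H^l}\le C_l\omega^{l+1}/\lambda$, replacing $f$ by $\Pi f$ changes $\langle A_qf,f\rangle$ by at most $C\omega^{\kappa+1}/\lambda$. Taking $\omega$ to be a small multiple of $\lambda$ gives $\|\Pi A_q\Pi\|\ge c\lambda^\kappa$.

This matrix has at most $C\lambda^d$ rows, so one of its entries (5.4) has modulus at least $c\lambda^{b+2}$. But $|\langle B\psi_j,\psi_k\rangle|\le C\lambda^b$ and $|\mu_k-\mu_j|\le\lambda^2$. For large $\lambda$ it follows that $|\mu_k-\mu_j|^q\ge\lambda$ and $|\langle B\psi_j,\psi_k\rangle|\ge\lambda^{-2q}$. Take $a=2q$, and use the symmetry of $B$ to order the pair. ∎

The last lemma turns such a coupling into a lower bound for the source norm.

**Lemma 5.** Let $L$ be a bounded self-adjoint operator, let $u,w$ be vectors, and let $G=\ell'-\ell>0$. Put $r=(L-\ell)u$ and $r'=(L-\ell')w$. Then
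$$|\langle r,w\rangle|\le2G\,e^{-t\ell/2-tG/4}\,\|e^{tL/2}u\|\,\|w\|+\frac2G\|r\|\,\|r'\|.$$

*Proof.* Let $\phi(s)=(1-2|s-\ell'|/G)_+$. Then $\|w-\phi(L)w\|\le(2/G)\|r'\|$. On the support of $\phi$ we have $G/2\le s-\ell\le2G$. Hence $\|\phi(L)r\|\le2Ge^{-t\ell/2-tG/4}\|e^{tL/2}u\|$. Now write $\langle r,w\rangle=\langle\phi(L)r,w\rangle+\langle r,w-\phi(L)w\rangle$. ∎

### 5.2 Sampling Error Analysis

Assumption 1 is in force here. Put $\sigma^2=1/(N\epsilon^{1+d/2})$. For a deterministic smooth $f$, define
$$Z_y(x)=\frac{K_\epsilon(x,y)(f(x)-f(y))}{p\epsilon},\qquad R_f=\frac1N\sum_{j=1}^NZ_{x_j}-L_\epsilon f .$$
Then $\mathbb EZ_{x_j}=L_\epsilon f$, and
$$L_{un}\rho_Xf=\rho_XL_\epsilon f+\rho_XR_f,\qquad \mathbb E\|\rho_XR_f\|_N^2\le C\sigma^2\|\nabla f\|_\infty^2 . \tag{5.5}$$
For the inequality, condition on $x_i$. The term $j=i$ vanishes, and the other $Z_{x_j}(x_i)$ are independent with second moment at most $C\epsilon^{-1-d/2}\|\nabla f\|_\infty^2$.

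We compare vectors with functions by piecewise constant interpolation, as in [3]. Write $\|f\|_*=\sum_{l=0}^{d+1}\epsilon^{l/2}\|\nabla^lf\|$.

**Lemma 6.** With high probability there is a linear map $\iota:\mathbb R^N\to L^2(\mathcal M)$ with the following properties, uniformly in $u$, $f$ and $i$.

1. $\|\iota u\|=(1+o(1))\|u\|_N$ and $\|\iota\rho_Xf-f\|\le o(1)\|f\|_*$.
2. $\mathbf D_{ii}/(pN)=1+o(1)$ and $\|\epsilon L_{un}\|\le1+o(1)$.
3. $\|\iota\chi(\epsilon L_{un})-\chi(I-K_\epsilon)\iota\|=o(1)$ for each fixed continuous $\chi$.

*Proof.* Put $h=\epsilon^{1/2+1/d}$. The Voronoi cells of a maximal $h$-separated set have diameter at most $2h$ and volume at least $ch^d$. Since $Nh^d\ge1/\epsilon$, Chernoff's inequality shows that, with high probability, each cell contains $1+O(\epsilon^{1/4})$ times its expected number of points.

Split each cell into pieces of equal volume, one piece $V_i$ for each $x_i$ in it. Put $\iota u=u_i$ on $V_i$. Then $\operatorname{vol}V_i=(1+o(1))/(pN)$, which gives the first assertion. The Sobolev inequality on balls of radius $2\sqrt\epsilon$, integrated over their centers, gives $\|\iota\rho_Xf-f\|\le Ch\epsilon^{-1/2}\|f\|_*$.

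For $x\in V_i$ and $y\in V_j$,
$$|K_\epsilon(x_i,x_j)-K_\epsilon(x,y)|\le Ch\epsilon^{-1/2}K_{2\epsilon}(x,y).$$
Integration in $y$ gives the assertion on $\mathbf D$. Since $\mathbf W\succeq0$, the bound on $\|\epsilon L_{un}\|$ follows. Schur's test gives $\|\iota\,\epsilon L_{un}-(I-K_\epsilon)\iota\|=o(1)$. This proves item 3 for polynomials, and uniform approximation on $[-1,2]$ proves it in general. ∎

The next lemma shows that a fixed fraction of the sampling error reaches the top of the graph spectrum. For $0<\theta<1$, let $\Pi_\theta=\mathbf 1_{[\theta,\infty)}(\epsilon L_{un})$.

**Lemma 7.** Let $\psi$ be a deterministic unit eigenfunction with eigenvalue $\mu_2$, possibly depending on $\epsilon$. Then $\|\Pi_\theta\rho_XR_\psi\|_N\ge c_\theta\sigma$ with high probability.

*Proof.* Choose a continuous $\chi:\mathbb R\to[0,1]$ that is positive exactly on $(\theta,\infty)$. Put $T=\chi(I-K_\epsilon)$ and $s=\epsilon^{-1-d/2}$. For $f=\psi$, the Gaussian decay of the kernel gives
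$$\|Z_y\|_*^2\le Cs,\qquad|\langle Z_y,Z_{y'}\rangle|\le Cs\,e^{-c|y-y'|^2/\epsilon}. \tag{5.6}$$
Hence $\|R_\psi\|_*=O_P(\sigma)$. By Lemma 6, it suffices to show that $\|TR_\psi\|\ge c\sigma$ with high probability.

Rescale normal coordinates at $y$ by $\sqrt\epsilon$. In the limit, $K_\epsilon$ becomes convolution with $k(u)=(4\pi)^{-d/2}e^{-|u|^2/4}$, and $p\epsilon^{(d+1)/2}Z_y$ becomes $\langle\nabla\psi(y),u\rangle k(u)$. Dominated convergence and Plancherel's theorem give, for each integer $l\ge0$,
$$s^{-1}\langle Z_y,K_\epsilon^lZ_y\rangle=\frac{4|\nabla\psi(y)|^2}{p^2(2\pi)^d}\int\xi_1^2e^{-(l+2)|\xi|^2}d\xi+o(1),$$
uniformly in $y$ and $\psi$. By polynomial approximation,
$$s^{-1}\|TZ_y\|^2=\frac{4|\nabla\psi(y)|^2}{p^2(2\pi)^d}\int\xi_1^2e^{-2|\xi|^2}\chi\big(1-e^{-|\xi|^2}\big)^2d\xi+o(1).$$
The last integral is positive, and $\|L_\epsilon\psi\|\le C$. So the independent centered variables $\zeta_j=T(Z_{x_j}-L_\epsilon\psi)$ satisfy $\mathbb E\|\zeta_j\|^2\ge cs$ and $\|\zeta_j\|^2\le Cs$. Also, by (5.6),
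$$\mathbb E\langle\zeta_1,\zeta_2\rangle^2=\|\operatorname{Cov}\zeta_1\|_{HS}^2\le\mathbb E\langle Z_{x_1},Z_{x_2}\rangle^2\le Cs^2\epsilon^{d/2}.$$
Thus $\|\sum_j\zeta_j\|^2$ has mean at least $cNs$ and variance at most $Cs^2(N+N^2\epsilon^{d/2})$. Chebyshev's inequality completes the proof. ∎

### 5.3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* If $\mathcal M$ is balanced, then $K_\epsilon$ commutes with $\Delta$ by (5.2). So $K_\epsilon1$ is harmonic, hence constant, and $L_\epsilon$ commutes with $\Delta$. This gives statement 2.

Given a common eigenbasis with $L_\epsilon\psi_k=\ell_k\psi_k$, inequality (2.2) yields
$$0\le\ell_k\le\min(\mu_k,1/\epsilon)+C. \tag{5.7}$$
Hence $\Lambda_\epsilon=\sup_ke^{t(\ell_k-\mu_k)}\le C$, which is statement 3.

It remains to prove the lower bound when $\mathcal M$ is not balanced. By Lemma 3 there is a least $n\ge1$ with $[\Delta,B_n]\ne0$. For each $\epsilon$, choose an eigenbasis of $\Delta$ that also diagonalizes $\sum_{j<n}\epsilon^jB_j$, and now let $\ell_i$ denote the eigenvalues of this sum.

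Apply Lemma 4 to $B_n$. Enlarge $a$ so that, for large $\lambda$, also $\|\psi_i\|_{C^{2n+4}}\le\lambda^a$ whenever $\mu_i\le\lambda^2$. Choose $\lambda$ by $\lambda^a=\epsilon^{-1/4}$, and let $j,k$ be the resulting pair. Put $r_i=(L_\epsilon-\ell_i)\psi_i$. For $i\in\{j,k\}$, Lemma 1 gives
$$|\ell_i-\mu_i|\le C\epsilon^{3/4},\qquad\|r_i\|_\infty\le C\epsilon^{n-1/4},\qquad|\langle r_j,\psi_k\rangle|\ge\epsilon^{n+1/4}-C\epsilon^{n+3/4}. \tag{5.8}$$
In particular, $G=\ell_k-\ell_j$ lies in $[\lambda^{1/a}/2,\,2\lambda^2]$, and $\|r_j\|\|r_k\|\le C\epsilon^{n+1/2}$.

Apply Lemma 5 with $u=\psi_j$ and $w=\psi_k$, using $\|e^{tL_\epsilon/2}\psi_j\|\le\Lambda_\epsilon^{1/2}e^{t\mu_j/2}$. For small $\epsilon$ we obtain
$$\tfrac12\epsilon^{n+1/4}\le C\lambda^2e^{-tG/4}\Lambda_\epsilon^{1/2}. \tag{5.9}$$
Since $G\ge\frac12\epsilon^{-1/(4a^2)}$, the bound follows with $\gamma=1/(5a^2)$. ∎

*Proof of Theorem 2(a).* Use a common eigenbasis, so that $(L_{un}-\ell_k)\rho_X\psi_k=\rho_XR_{\psi_k}$. Let $f=\sum_ka_ke^{-t\mu_k/2}\psi_k$ with $\sum_ka_k^2\le1$. Then
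$$e^{tL_{un}/2}\rho_Xf=\rho_XF+\sum_ka_ke^{-t\mu_k/2}\phi_k(L_{un})\rho_XR_{\psi_k}, \tag{5.10}$$
where
$$F=\sum_ka_ke^{t(\ell_k-\mu_k)/2}\psi_k,\qquad\phi_k(s)=\frac{e^{ts/2}-e^{t\ell_k/2}}{s-\ell_k}.$$
For $\epsilon\le t$, (5.7) gives $e^{t(\ell_k-\mu_k)}\le Ce^{-\epsilon\mu_k}$. Hence $\|F\|_*\le C$, and Lemma 6 gives $\|\rho_XF\|_N\le C$.

By (5.7) and Lemma 6, $\|\phi_k(L_{un})\|^2\le Ce^{(t+\delta/2)/\epsilon}$ for all $k$. By Cauchy–Schwarz and (5.5), the squared norm of the sum in (5.10) is at most
$$Ce^{(t+\delta/2)/\epsilon}\sum_ke^{-t\mu_k}\|\rho_XR_{\psi_k}\|_N^2=e^{(t+\delta/2)/\epsilon}\,O_P(\sigma^2).$$
These bounds are uniform in $f$ and prove the upper estimate.

For the lower estimate, $\|L_{un}-\ell_2\|\le2/\epsilon$ and Lemma 7 give $\|\Pi_\theta\rho_X\psi_2\|_N\ge c\epsilon\sigma$. Therefore
$$\Lambda_{N,\epsilon}\ge c\,\epsilon^2\sigma^2e^{t\theta/\epsilon}. \tag{5.11}$$
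Choose $\theta$ with $t\theta>t-\delta$. ∎

*Proof of Theorem 2(b).* Let $n$ be as in the proof of Theorem 1. Split the sequence of sample sizes into two cases.

*Case 1: $\sigma\le\epsilon^{n+1}$.* Take the deterministic pair $j,k$ of (5.8). Apply Lemma 5 to $L_{un}$ with $u=\rho_X\psi_j$ and $w=\rho_X\psi_k$, noting that $\|w\|_N=O_P(1)$. By (5.5), the residuals differ from $\rho_Xr_j$ and $\rho_Xr_k$ by $O_P(\epsilon^{n+3/4})$. Moreover,
$$\langle\rho_Xr_j,\rho_X\psi_k\rangle_N=\langle r_j,\psi_k\rangle+O_P(N^{-1/2}),$$
and $N^{-1/2}\le\sigma$. All these errors are $o_P(\epsilon^{n+1/4})$. So (5.9) holds with high probability for $\Lambda_{N,\epsilon}$, with $C$ replaced by $O_P(1)$. The conclusion follows as before.

*Case 2: $\sigma>\epsilon^{n+1}$.* Put $f_l=L_\epsilon^l\psi_2$ and $b_l=\|\Pi_{1/2}\rho_Xf_l\|_N$. By (2.1), each $f_l$ is bounded in $C^1$ uniformly in $\epsilon$. Thus $b_l=O(1)$, and (5.5) gives
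$$b_l\le2\epsilon\big(b_{l+1}+O_P(\sigma)\big).$$
Iterating $n+2$ times yields $b_1=O_P(\epsilon\sigma+\epsilon^{n+2})=o_P(\sigma)$. By (5.5) and Lemma 7, $(2/\epsilon)b_0\ge c\sigma-b_1$. Hence (5.11) holds with $\theta=1/2$. Its right side is at least $c\epsilon^{2n+4}e^{t/(2\epsilon)}$, which eventually exceeds $\exp(\epsilon^{-\gamma})$. ∎

## Appendix A. Proof of Lemma 1

Outside a fixed neighborhood of the diagonal, $K_\epsilon$ and its derivatives are exponentially small. Inside it, substitute $y=\exp_x(\sqrt\epsilon u)$, so that $|x-y|^2=\epsilon|u|^2+O(\epsilon^2|u|^4)$. Expand the integrand in $\sqrt\epsilon$ through order $2n+1$. The remainder and its $x$-derivatives have integrable Gaussian majorants. Terms of odd order are odd in $u$ and integrate to zero. This gives (2.1), and the second Gaussian moment gives $B_0=\Delta$. Each $B_j$ inherits symmetry from $L_\epsilon$.

Let $r$ be the geodesic distance. Near the diagonal, the heat kernel parametrix [4, Chapter VI] gives
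$$H_\epsilon=(4\pi\epsilon)^{-d/2}e^{-r^2/4\epsilon}\big(1+O(r^2+\epsilon)\big)+O(\epsilon),$$
and $H_\epsilon=O(\epsilon)$ away from it. Hence $|K_\epsilon-H_\epsilon|\le C\epsilon\,(\epsilon^{-d/2}e^{-cr^2/\epsilon}+1)$. By Schur's test, $\|L_\epsilon-(I-e^{-\epsilon\Delta})/\epsilon\|\le C$, which gives the upper bound in (2.2). The lower bound holds because the kernel is symmetric and nonnegative. ∎

## Appendix B. Proof of Lemma 2

**Step 1: the identities hold on an open set.** Let $\mathcal V\subset C^\infty(\mathcal M)$ be spanned by the polynomials of degree at most four and their Laplacians. It is finite-dimensional. Let $I_x$ be the subspace of functions flat at $x$, and let $\Omega$ be the set where $\dim I_x$ is smallest.

At a point of $\Omega$, the space $I_x$ is the kernel of the $k$-jet map for some $k$. At nearby points this kernel has no larger dimension and contains $I_x$, so it equals $I_x$. Thus $\Omega$ is open and the $I_x$ form a smooth bundle over it.

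Let $f_x$ be a smooth section of this bundle. Differentiating $(\partial^\nu f_x)(x)=0$ in $x$, for every multi-index $\nu$, shows that the parameter derivatives of $f_x$ also lie in $I_x$. Hence $I_x$ is constant on each component of $\Omega$. Fix a component $U$. An element of $\mathcal V$ that is flat at one point of $U$ vanishes on $U$.

For $k=1,2$, the function $y\mapsto(\Delta_x-\Delta_y)|x-y|^{2k}$ lies in $\mathcal V$. It is flat at $x$ by (5.1). Therefore
$$\Delta_y|x-y|^{2k}=\Delta_x|x-y|^{2k}\qquad(x,y\in U,\ k=1,2). \tag{B.1}$$

**Step 2: the tangent projection is polynomial on $U$.** Let $\mathcal G$ be the space of polynomials whose Laplacian agrees on $U$ with a polynomial. The right side of (B.1) is polynomial in $y$. So $\mathcal G$ contains $|x-y|^2$ and $|x-y|^4$ for each $x\in U$.

Taking differences gives $\langle x-x',y\rangle\in\mathcal G$ for $x,x'\in U$. If $v$ is orthogonal to all such $x-x'$, then $\langle v,y\rangle$ is constant on $U$. Hence $\mathcal G$ contains all affine functions, and also $|y|^2$.

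Let $\tau$ range over the finitely supported signed measures on $U$ that annihilate affine functions. Put $S_\tau=\int xx^Td\tau$. Modulo affine functions of $y$,
$$\int|x-y|^4d\tau(x)=4\langle S_\tau y,y\rangle+2(\operatorname{tr}S_\tau)|y|^2 .$$
So $\langle S_\tau y,y\rangle\in\mathcal G$. If a symmetric matrix $S$ is orthogonal to all $S_\tau$, then every $\tau$ annihilates $\langle Sy,y\rangle$, which therefore agrees on $U$ with an affine function. Thus $\mathcal G$ contains all quadratics. The identity
$$2(P_y)_{ij}=y_i\Delta y_j+y_j\Delta y_i-\Delta(y_iy_j)$$
now gives polynomial vector fields $X_1,\dots,X_D$ on $\mathbb R^D$ with $X_i(y)=P_ye_i$ on $U$. By the chain rule, every element of $\mathcal V$ agrees on $U$ with a polynomial.

**Step 3: $U=\mathcal M$.** Otherwise, follow a smooth path in $\mathcal M$ from a point $x_1\in U$ to its first exit point $x_0$. Then $x_0\notin\Omega$. Let $f\in I_{x_0}$ agree on $U$ with the polynomial $F$.

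By Hilbert's basis theorem [18], the ideal generated by all $X_{i_1}\cdots X_{i_k}F$, $k\ge0$, is generated by finitely many of them, say $F_1,\dots,F_r$. These vanish at $x_0$ by flatness and continuity. Each $X_iF_j$ lies in the ideal. So along the path, $(F_1,\dots,F_r)$ solves a homogeneous linear differential equation with bounded coefficients. It must therefore vanish at $x_1$ as well.

The $X_i$ span the tangent spaces on $U$, so $f$ is flat at $x_1$. Thus $I_{x_0}\subset I_{x_1}$, which forces $x_0\in\Omega$, a contradiction.

Now (B.1) and (5.1) give $\beta=0$ and then $\alpha=0$ everywhere. Composing the flows of $d$ independent fields $X_i$ gives analytic local parametrizations of $\mathcal M$. ∎

## Appendix C. Proof of Theorem 3

Let $\mathcal M$ be balanced, with centroid $0$. It is analytic by Lemma 2. Average $\beta(x,y)=0$ over $y$, using $\int\mathbf h=0$ and $\int\langle\mathbf h(y),y\rangle\,dy=-d\operatorname{vol}\mathcal M$. This gives $\langle\mathbf h(x),x\rangle=-d$, so $\Delta|x|^2=0$. Hence $|x|$ is constant, and we rescale it to one. In codimension one, $\mathcal M$ is the whole sphere.

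In codimension two, $\mathcal M$ is a hypersurface of $S^{d+1}$, with a unit normal field $n_x$ tangent to that sphere. The condition $\alpha=0$ becomes $\langle n_x,y\rangle^2=\langle n_y,x\rangle^2$.

Suppose $\mathcal M$ is not a great sphere. Then it spans $\mathbb R^{d+2}$, and its second fundamental form in $S^{d+1}$ is nonzero in some direction. For two nearby points on a curve in that direction, $\langle n_x,y\rangle$ and $\langle n_y,x\rangle$ are nonzero and have the same sign. They therefore agree on an open set of pairs, and everywhere by analyticity. It follows that $n_x=Sx$ for a symmetric matrix $S$.

The differential of $n$ takes tangent values, so $S$ preserves $T_x\mathcal M$. Hence it also preserves the plane spanned by $x$ and $Sx$. As $Sx$ is a unit vector orthogonal to $x$, the point $x$ has nonzero components in exactly two eigenspaces of $S$. Their lengths are determined by $|x|=1$ and $\langle Sx,x\rangle=0$. By connectedness the two eigenspaces do not depend on $x$. Comparing dimensions, $\mathcal M$ is a component of a product of two round spheres.

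Section 4 shows that spheres and their products are balanced. Example 3 proves the last assertion. ∎

## Appendix D. Proof of Corollary 1

Let $\Pi$ be the projection defining $\tilde f$. By Lemma 6, with high probability the quadratic form of $\mathbf W/(pN)$ is at least $1/3$ on unit vectors in the range of $\Pi$. Since $\mathbf W\succeq0$,
$$\operatorname{rank}\Pi\le3\operatorname{tr}\mathbf W/(pN)\le C\epsilon^{-d/2}.$$
Hence $\|\Pi\eta\|_N^2=O_P(\epsilon^{-d/2}/m)$.

In a common eigenbasis, Cauchy–Schwarz gives
$$\|(I-\Pi)\rho_Xf^*\|_N^2\le\sum_ke^{-t\mu_k}\|(I-\Pi)\rho_X\psi_k\|_N^2 .$$
If $\ell_k\le1/(4\epsilon)$, then $\|(I-\Pi)\rho_X\psi_k\|_N\le4\epsilon\|\rho_XR_{\psi_k}\|_N$. By (5.5), these terms contribute $O_P(\epsilon^{1-d/2}/m)$.

For the remaining terms, (5.7) gives $\mu_k\ge1/(4\epsilon)-C$. Their expected sum is at most $Ce^{-t/(8\epsilon)}\sum_ke^{-t\mu_k/2}=O(1/m)$. Adding the three contributions and inserting $\epsilon=t/(8\log m)$ proves the corollary. ∎
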